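# Optimal Convergence Balls for a Parametric Family of Sixth-Order Methods under Lipschitz and Center Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a Banach space method in which a Newton step is followed by two steps with a frozen divided difference. Regmi, Argyros, Argyros and George proved linear convergence on a computable ball. We obtain a new ball and new error bounds from fewer conditions. For the underlying two-parameter family with the integral divided difference, a center-Lipschitz condition on the first derivative already gives order six. When the derivative is $L$-Lipschitz, we determine the exact radius of this family over the class of all Banach spaces, for all parameter values. It exceeds the optimal radius $2/(3L)$ of Newton's method precisely when an explicit inequality holds. For general auxiliary points, we also prove optimality for two classes of generalized Lipschitz conditions, provided that the bound on the auxiliary point is at least the bound on the Newton point. All optimality results concern the integral divided difference, and come from periodic orbits in dimension six.

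**Keywords:** Banach space; parametric family of methods; ball convergence; optimal radius; divided difference

## 1. Introduction

Let $\mathscr B_1,\mathscr B_2$ be real Banach spaces, let $T\subseteq\mathscr B_1$ be open and convex, and let $F:T\to\mathscr B_2$ be continuously Fréchet differentiable. We approximate a solution $\xi$ of

$$F(x)=0\tag{1}$$

by the method

$$\begin{aligned}y_n&=x_n-F'(x_n)^{-1}F(x_n),\\ z_n&=y_n-[w_n,y_n;F]^{-1}F(y_n),\\ x_{n+1}&=z_n-[w_n,y_n;F]^{-1}F(z_n).\end{aligned}\tag{2}$$

Here $w_n=w(x_n)$ is an auxiliary point and $[\cdot,\cdot;F]$ is a divided difference of order one. The principal example is the integral divided difference

$$[w,y;F]=\int_0^1F'((1-\tau)y+\tau w)\,d\tau.\tag{3}$$

Chicharro, Cordero, Garrido and Torregrosa [2] introduced (2) in $\mathbb R^k$ with

$$w_n=y_n+\alpha F(y_n)+\beta F(y_n)^2,\tag{4}$$

where the square is taken coordinatewise. They proved order six by Taylor expansions. Whenever we use (4), $\mathscr B_1=\mathscr B_2$, the parameters are real, and the square comes from a bounded bilinear product.

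Regmi, Argyros, Argyros and George [1, Theorem 1] analyzed (2) in Banach spaces using conditions on first-order information only. They obtained linear convergence on a ball which, by construction, is no larger than their ball for Newton's method. A related analysis of frozen Steffensen-type methods appears in [3]. For a different method, order six was derived in [4] from conditions on $F'$ and $F''$.

Optimal radii are classical for Newton's method. Under an affine invariant Lipschitz condition the radius is $2/(3L)$ [5,6], and majorant versions are given in [7,8]. Tight bounds for Newton-type methods in one variable are obtained in [9]. We know of no optimal radius for (2).

This article improves [1, Theorem 1] as follows.

- Theorem 1 dispenses with the three conditions of [1] involving $\varphi_1,\varphi_3,\varphi_4$, makes the condition involving $\varphi$ optional, and does not require the substeps to contract separately.
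- Corollary 1 replaces linear convergence by order $(1+p)(1+2p)$ for the family (3)–(4), under a center-Hölder condition with exponent $p$.
- Theorems 2 and 3 show that the radius cannot be enlarged in the classes described in the abstract. In the Lipschitz case, one operator attains the error bounds at every iteration.
- Corollary 2 decides when, in the Lipschitz case, the optimal ball of the family is larger than that of Newton's method.

Section 2 contains the convergence analysis, Section 3 the optimality results, and Section 4 the numerical examples. Section 5 concludes.

## 2. Convergence Analysis of Method (2)

We begin with the scalar functions. Fix $R\in(0,\infty]$. Let $\varphi_0:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing, with $\varphi_0(0)=0$. Let $\varphi$ be another such function, or let $\varphi\equiv+\infty$. Set

$$\bar\varphi_0(t)=\int_0^1\varphi_0(\tau t)\,d\tau,\qquad \omega(t)=\int_0^1\min\{\varphi(\tau t),\,\varphi_0(t)+\varphi_0((1-\tau)t)\}\,d\tau,$$

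$$b(t)=\frac{t\,\omega(t)}{1-\varphi_0(t)},\qquad D=\{t\in[0,R):\varphi_0(t)<1,\ b(t)<R\}.$$

Let $d:D\to[0,\infty)$ be continuous and nondecreasing. It plays the role of $\varphi_5$ in [1].

For numbers $b,d,c\ge0$, write $u_\tau=(1-\tau)b+\tau d$ and $v_\tau=(1-\tau)b$. For the divided difference (3), define

$$\begin{aligned}\sigma(b,d)&=\int_0^1\varphi_0(u_\tau)\,d\tau,\\ \mu(b,d)&=\int_0^1\min\{\varphi(\tau d),\,\varphi_0(u_\tau)+\varphi_0(v_\tau)\}\,d\tau,\\ \nu(b,d,c)&=\int_0^1\min\{\varphi(u_\tau+\tau c),\,\varphi_0(u_\tau)+\varphi_0(\tau c)\}\,d\tau.\end{aligned}\tag{5}$$

Notice that $\mu(t,t)=\omega(t)$. For any other divided difference, let $\varphi_2\ge 0$ be continuous and nondecreasing in each variable, and use instead

$$\sigma=\varphi_2(d,b),\qquad\mu=\sigma+\bar\varphi_0(b),\qquad\nu=\sigma+\bar\varphi_0(c).\tag{6}$$

Evaluating these functions at $b(t),d(t),c(t)$, put

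$$c(t)=\frac{b(t)\mu}{1-\sigma},\qquad \Phi(t)=\frac{c(t)\nu}{1-\sigma}=g(t)\,t,\qquad g(t)=\frac{\omega(t)}{1-\varphi_0(t)}\cdot\frac{\mu}{1-\sigma}\cdot\frac{\nu}{1-\sigma}.\tag{7}$$

Call $t\in D$ *admissible* if $d(t)<R$, $\sigma<1$ and $c(t)<R$. We assume that $0$ is admissible. This is automatic when $d(0)=0$ and $\sigma(0,0)=0$. The admissible numbers then form an interval $[0,\bar t)$, on which $g$ is continuous and nondecreasing, with $g(0)=0$. Define the radius

$$\rho=\sup\{t\in[0,\bar t):g(t)<1\}>0.\tag{8}$$

Let $S(\xi,r)$ denote the open ball. The conditions (H) are the following.

**(h₁)** $F(\xi)=0$, the bounded inverse $\Gamma=F'(\xi)^{-1}$ exists, and $S(\xi,R)\subseteq T$.

**(h₂)** $\|\Gamma(F'(u)-F'(\xi))\|\le\varphi_0(\|u-\xi\|)$ for $u\in S(\xi,R)$.

**(h₃)** $\|\Gamma(F'(u)-F'(v))\|\le\varphi(\|u-v\|)$ for $u,v\in S(\xi,R)$. This is void if $\varphi\equiv+\infty$.

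**(h₄)** $\|w(x)-\xi\|\le d(\|x-\xi\|)$ whenever $\|x-\xi\|\in D$.

**(h₅)** Either the divided difference is (3), or (6) is used and, for $u,v\in S(\xi,R)$,
$$\|\Gamma([u,v;F]-F'(\xi))\|\le\varphi_2(\|u-\xi\|,\|v-\xi\|).$$

**Theorem 1.** *Assume (H), and let $x_0\in S(\xi,\rho)$. Then method (2) is well defined, $\{x_n\}\subset S(\xi,\rho)$, and $x_n\to\xi$. With $t_n=\|x_n-\xi\|$,*

$$\|y_n-\xi\|\le b(t_n),\qquad\|z_n-\xi\|\le c(t_n),\qquad t_{n+1}\le\Phi(t_n)\le g(t_0)\,t_n.\tag{9}$$

*In particular, $t_n\le\Phi^{\circ n}(t_0)$, where $\Phi^{\circ n}$ is the $n$-fold iterate. If $r\le R$ and $\bar\varphi_0(r)<1$, then $\xi$ is the only solution of (1) in $S(\xi,r)$.*

**Proof.** Put $G(u)=\int_0^1F'(\xi+\tau(u-\xi))\,d\tau$, so that $F(u)=G(u)(u-\xi)$. Suppose that an operator $A$ satisfies $\|\Gamma(A-F'(\xi))\|\le s<1$. The Banach lemma shows that $A$ is invertible, and the standard identity
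$$u-A^{-1}F(u)-\xi=A^{-1}(A-G(u))(u-\xi)$$
gives

$$\|u-A^{-1}F(u)-\xi\|\le\frac{\|\Gamma(A-G(u))\|}{1-s}\,\|u-\xi\|.\tag{10}$$

Let $t=\|x-\xi\|<\rho$, and let $y,w,z,x^+$ be the points of one iteration from $x$. By (h₂) and (h₃), $\|\Gamma(F'(x)-G(x))\|\le\omega(t)$. Hence (10) gives $\|y-\xi\|\le b(t)<R$. Also, $\|w-\xi\|\le d(t)<R$.

Let $A=[w,y;F]$ be given by (3). Consider

$$U_\tau=(1-\tau)y+\tau w,\qquad V_\tau=(1-\tau)y+\tau\xi.$$

Then $A=\int_0^1F'(U_\tau)\,d\tau$ and $G(y)=\int_0^1F'(V_\tau)\,d\tau$. Moreover,
$$\|U_\tau-\xi\|\le u_\tau,\qquad\|V_\tau-\xi\|\le v_\tau,\qquad\|U_\tau-V_\tau\|\le\tau d(t).$$
Using the better of (h₂) and (h₃) for each $\tau$, we find

$$\|\Gamma(A-F'(\xi))\|\le\sigma<1,\qquad\|\Gamma(A-G(y))\|\le\mu.\tag{11}$$

Thus $\|z-\xi\|\le c(t)<R$ by (10). The point $W_\tau=\xi+\tau(z-\xi)$ satisfies $\|W_\tau-\xi\|\le\tau c(t)$ and $\|U_\tau-W_\tau\|\le u_\tau+\tau c(t)$. Therefore

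$$\|\Gamma(A-G(z))\|\le\nu,\tag{12}$$

and (10) gives $\|x^+-\xi\|\le\Phi(t)$.

In the case (6), estimates (11) and (12) follow instead from (h₅) and the bound $\|\Gamma(G(u)-F'(\xi))\|\le\bar\varphi_0(\|u-\xi\|)$.

Since $g$ is nondecreasing and $g(t_0)<1$, induction proves (9) and the convergence. Finally, $G(u)$ is invertible for $u\in S(\xi,r)$, so $F(u)=0$ implies $u=\xi$ there. □

**Remark 1.** (a) For the family (4), put $J=F'(\xi)$, $M=\alpha J$ and $Q(v)=\beta(Jv)^2$. Choose $\kappa,m,q\ge0$ such that

$$\|I+M\|\le\kappa,\qquad\|M\|\le m,\qquad\|Q(v)\|\le q\|v\|^2,\qquad|1-m|\le\kappa\le1+m.\tag{13}$$

The last requirement is no restriction, since the exact norms satisfy it. We have

$$w-\xi=(I+M)(y-\xi)+M\big(\Gamma F(y)-(y-\xi)\big)+Q(\Gamma F(y)).\tag{14}$$

Consequently, (h₄) holds with

$$d(t)=\kappa b+m\,b\,\bar\varphi_0(b)+q\,b^2(1+\bar\varphi_0(b))^2,\qquad b=b(t).\tag{15}$$

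(b) If $\varphi_0(t)=L_0t$ and $\varphi(t)=Lt$ with $L\ge L_0>0$, then (5) becomes

$$\sigma=\frac{L_0(b+d)}2,\qquad\mu=\frac{L_0d}2+\frac{L_0(L-L_0)bd}{(L-L_0)d+2L_0b},\qquad\nu=\sigma+\frac{L_0c}2,\tag{16}$$

with $\mu(0,0)=0$.

**Corollary 1.** *Assume (H), with $\varphi_0(t)=C_0t^p$, $0<p\le1$, and $d(t)=O(t^{1+p})$. In the case (6), assume also $\varphi_2(d,b)=O(d^p+b^p)$. Then*

$$\|x_{n+1}-\xi\|=O\big(\|x_n-\xi\|^{(1+p)(1+2p)}\big).$$

*The assumption on $d$ holds for (15) with all $\alpha,\beta$. If (3) and (4) are used, $\kappa=0$, and $\varphi(t)=Ct^p$, then the order is at least $(1+p)^3$.*

**Proof.** We have $b(t)=O(t^{1+p})$. Hence $\sigma$ and $\mu$ are $O(t^{p(1+p)})$. It follows that $c(t)=O(t^{(1+p)^2})$ and $\nu=O(t^{p(1+p)})$. Now use (7).

In the last case, (15) gives $d(t)=O(t^{(1+p)^2})$. Thus $\mu\le\varphi(d(t))=O(t^{p(1+p)^2})$, and the exponents in (7) add up to $(1+p)^3$. □

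**Remark 2.** The order $(1+p)(1+2p)$ is sharp. For $F(x)=x+|x|^{1+p}$ on $\mathbb R$ and $w=y$, we have, as $x\to0$,
$$y\sim p|x|^{1+p},\qquad z\sim py^{1+p},\qquad x^+\sim(1+p)y^pz.$$

## 3. Optimality of the Radius of Method (2)

In this section, $R=\infty$, the divided difference is (3), and $d(0)=0$. We call $\rho$ *optimal* if no larger radius guarantees convergence for all spaces, operators and auxiliary points satisfying the stated conditions. We consider three cases.

**(i)** $\varphi_0(t)=L_0t$ with $L_0>0$; $\varphi$ is finite and concave; $\varphi(t)-L_0t$ is nondecreasing; and $d\ge b$ on $D$.

**(ii)** $\varphi_0(t)=\varphi(t)=L_0t$ with $L_0>0$, and $d(t)>0$ for $t>0$.

**(iii)** $\varphi_0$ is strictly increasing and unbounded, $\varphi\equiv+\infty$, and $d\ge b$ on $D$.

Case (i) includes all pairs of Lipschitz constants $L\ge L_0$. Case (iii) includes all center-Hölder conditions.

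In each case, $b(t)\to\infty$ at the right end of $D$, and $\sigma\ge\bar\varphi_0(b)$. Hence $\sigma\to1$ and $g(t)\to\infty$ as $t\uparrow\bar t$. The function $g$ is strictly increasing. Therefore $\rho<\bar t$, and $\rho$ is the unique solution of $g(t)=1$.

Let $X$ be $\mathbb R^6$ with the $\ell_1$ norm. We write its elements as

$$u=\sum_{i=1}^2(\lambda_i\mathbf e_i+\eta_i\mathbf f_i+\zeta_i\mathbf g_i),$$

with indices taken modulo $2$. The norm of an operator on $X$ is the largest norm of its columns. We write $s^+=\max\{s,0\}$ and $\hat h(s)=\int_0^sh$.

The first lemma adapts the extremal function of the Korneichuk–Stechkin lemma (see [10]) to the additional constraint (h₂).

**Lemma 1.** *Let $\varphi_0,\varphi$ be as in (i), and let $0<b\le d$. There is a function $h:\mathbb R\to\mathbb R$, vanishing on $(-\infty,0]$, such that*

$$|h(s)|\le L_0|s|,\qquad|h(s)-h(s')|\le\varphi(|s-s'|),\qquad\int_0^1\big(h(u_\tau)-h(v_\tau)\big)\,d\tau=\mu(b,d).$$

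*If $\varphi=\varphi_0$, then $h(s)=L_0s^+$ has these properties for all $b,d>0$.*

**Proof.** The last assertion follows from $u_\tau-v_\tau=\tau d$. In general, the function

$$\varphi(\tau d)-L_0(u_\tau+v_\tau)=\big(\varphi(\tau d)-L_0\tau d\big)-2L_0(1-\tau)b$$

is strictly increasing in $\tau$ and has a unique zero $\tau_*\in(0,1]$. Write $u_*,v_*$ for the corresponding points.

The intervals $I_\tau=[v_\tau,u_\tau]$ increase from $\{b\}$ to $[0,d]$, and $I_\tau$ has length $\tau d$. Thus $\pi(s)=\min\{\tau d:s\in I_\tau\}$ preserves Lebesgue measure on $[0,d]$. The right derivative $\varphi'$ is nonincreasing and at least $L_0$, and
$$\int_{I_\tau}\varphi'(\pi(s))\,ds=\varphi(\tau d).$$
Define

$$h(s)=\begin{cases}-L_0s,&0\le s\le v_*,\\ -L_0v_*+\int_{v_*}^s\varphi'(\pi(r))\,dr,&v_*\le s\le u_*,\\ L_0\min\{s,d\},&s\ge u_*.\end{cases}$$

The choice of $\tau_*$ makes $h$ continuous. The difference $h(u_\tau)-h(v_\tau)$ equals $\varphi(\tau d)$ for $\tau\le\tau_*$, and $L_0(u_\tau+v_\tau)$ for $\tau\ge\tau_*$. This proves the integral identity.

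On $[v_*,u_*]$, both $h(s)-L_0s$ and $h(s)+L_0s$ are nondecreasing. The first vanishes at $u_*$ and the second at $v_*$. Hence $|h(s)|\le L_0|s|$.

Finally, $|h'|\le\varphi'\circ\pi$ almost everywhere on $[0,d]$, and $h'=0$ outside. Since $\pi$ preserves measure and $\varphi'$ is nonincreasing, the integral of $|h'|$ over an interval of length $\ell$ is at most $\int_0^\ell\varphi'=\varphi(\ell)$. □

The next lemma shows that all three substeps can be extremal at once. Let
$$\mathcal C_i=\{d_1\mathbf e_i-d_2\mathbf f_i:d_1,d_2\ge0\}.$$

**Lemma 2.** *Let $\varphi_0,\varphi$ be as in (i). Let $0<a<1/L_0$, $b=b(a)$ and $d>0$, with $\sigma(b,d)<1$. Assume that $d\ge b$ or $\varphi=\varphi_0$. Then there is $F:X\to X$ satisfying (h₁)–(h₃), with $\xi=0$ and $F'(0)=I$, such that the following holds for $i=1,2$.*

*The Newton step from $x=-a\mathbf g_{i-1}$ gives $y=b\mathbf e_i$. If $w=d\mathbf e_i$, then*

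$$\|z\|=c:=\frac{b\mu(b,d)}{1-\sigma(b,d)},\qquad x^+=-\frac{c\,\nu(b,d,c)}{1-\sigma(b,d)}\,\mathbf g_i.\tag{17}$$

*If $\varphi=\varphi_0$, then $F$ is independent of $a$ and $d$, it satisfies $F(b\mathbf e_i)=b\mathbf e_i+\frac12L_0b^2\mathbf f_i$, and (17) holds for every $w\in\mathcal C_i$ of norm $d$.*

**Proof.** Let $k$ and $h$ be the functions of Lemma 1 for the pairs $(a,a)$ and $(b,d)$, respectively. If $\varphi=\varphi_0$, take $h(s)=k(s)=L_0s^+$. Set $F(u)=u+E(u)$, where

$$\begin{aligned}E(u)=\sum_{i=1}^2\Big\{&\hat h(\lambda_i)\mathbf f_i+L_0\Big[\tfrac12\eta_i^2+\eta_i\zeta_i+\tfrac12(\zeta_i^+)^2-\lambda_i(\eta_i+\zeta_i)\Big]\mathbf g_i\\&+\big[\hat k(-\zeta_i)+L_0\zeta_i\lambda_{i+1}\big]\mathbf e_{i+1}\Big\}.\end{aligned}$$

The columns of $E'(u)$ are

$$\begin{aligned}E'(u)\mathbf e_i&=h(\lambda_i)\mathbf f_i-L_0(\eta_i+\zeta_i)\mathbf g_i+L_0\zeta_{i-1}\mathbf e_i,\\ E'(u)\mathbf f_i&=L_0(\eta_i+\zeta_i-\lambda_i)\mathbf g_i,\\ E'(u)\mathbf g_i&=L_0(\eta_i+\zeta_i^+-\lambda_i)\mathbf g_i+\big[L_0\lambda_{i+1}-k(-\zeta_i)\big]\mathbf e_{i+1}.\end{aligned}\tag{18}$$

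Each column is a sum of functions of distinct single coordinates $s$, each of norm at most $L_0|s|$. This proves (h₂).

In each column, at most one of these functions is nonlinear, and it has modulus of continuity $\varphi$. For $s\mapsto L_0s^+\mathbf g_i-k(-s)\mathbf e_{i+1}$ and arguments of opposite signs, this follows from $L_0(|s|+|s'|)\le\varphi(|s-s'|)$. If the coordinate entering nonlinearly changes by $\delta$ between $u$ and $v$, then the column changes by at most
$$\varphi(\delta)+L_0(\|u-v\|-\delta)\le\varphi(\|u-v\|).$$
This proves (h₃).

*First substep.* At $x=-a\mathbf g_{i-1}$,

$$F'(x)x-F(x)=\big(ak(a)-\hat k(a)\big)\mathbf e_i=a\omega(a)\mathbf e_i,\qquad F'(x)\mathbf e_i=(1-L_0a)\mathbf e_i.$$

Thus $y=b\mathbf e_i$, and $F(y)=b\mathbf e_i+\hat h(b)\mathbf f_i$.

*Second substep.* Write $w=d_1\mathbf e_i-d_2\mathbf f_i$, and let $A=[w,y;F]$. Integrating (18) along the segment from $y$ to $w$, and using $\sigma=L_0(b+d)/2$, we get

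$$A\mathbf f_i=\mathbf f_i-\sigma\mathbf g_i,\qquad A\mathbf g_i=(1-\sigma)\mathbf g_i,\qquad Ay-F(y)=n_1\mathbf f_i+n_2\mathbf g_i.$$

If $d_2=0$, then $(n_1,n_2)=(b\mu,0)$ by Lemma 1. If $\varphi=\varphi_0$, then $(n_1,n_2)=\frac12L_0b\,(d_1,d_2)$. In both situations, $n_1,n_2\ge0$ and $n_1+n_2=b\mu$. Therefore

$$z=A^{-1}(Ay-F(y))=n_1\mathbf f_i+\frac{\sigma n_1+n_2}{1-\sigma}\,\mathbf g_i,\qquad\|z\|=c.$$

*Third substep.* The two coordinates of $z$ are nonnegative and add up to $c$. Hence $(A-I)z=-\sigma c\,\mathbf g_i$ and $E(z)=\frac12L_0c^2\mathbf g_i$. Since $\varphi\ge\varphi_0$, we have $\nu=\sigma+L_0c/2$. Thus $Az-F(z)=-c\nu\,\mathbf g_i$, and (17) follows. □

**Theorem 2.** *The radius $\rho$ is optimal in each of the cases (i)–(iii). More precisely, there are examples on $X$ satisfying (H) with the following properties.*

*(a) In cases (i) and (ii), given any admissible $a>0$, we have $\|x_0\|=a$, $\|y_0\|=b(a)$, $\|z_0\|=c(a)$ and $\|x_1\|=\Phi(a)$. For $a=\rho$, the sequence $\{x_n\}$ has period two.*

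*(b) In case (iii), given any admissible $a>\rho$, the sequence $\{x_n\}$ has period two and $\|x_n\|=a$.*

**Proof.** In all cases, take $w(0)=0$ and

$$w(u)=\frac{d(\|u\|)}{\|u\|}\sum_{i=1}^2(-\zeta_{i-1})^+\mathbf e_i.$$

This map is continuous, satisfies (h₄), and sends $-a\mathbf g_{i-1}$ to $d(a)\mathbf e_i$. Part (a) now follows from Lemma 2, since $\Phi(\rho)=\rho$.

For (b), write $b,d,c$ for the values at $a$. In this case,
$$\omega(a)=\varphi_0(a)+\bar\varphi_0(a),\qquad\mu=\sigma+\bar\varphi_0(b),\qquad\nu=\sigma+\bar\varphi_0(c),\qquad\Phi(a)>a.$$
Let $\mathcal P$ be the set of smooth functions $f:\mathbb R\to\mathbb R$ with compact support in $(0,\infty)$ such that $|f|<\varphi_0$ on $(0,\infty)$. We choose three members of $\mathcal P$ in turn.

First choose $k$ with $k(a)$ close to $\varphi_0(a)$ and $\hat k(a)$ close to $-a\bar\varphi_0(a)$. Then

$$b'=\frac{ak(a)-\hat k(a)}{1-k(a)}$$

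is close to $b$, and $0<b'<b\le d$. Next choose $h$ whose mean $\sigma'$ on $[b',d]$ is close to $\sigma(b',d)$, and whose mean $-\sigma''$ on $[0,b']$ is close to $-\bar\varphi_0(b')$. We may assume $0<\sigma'<1$ and $\sigma''>0$. Finally, choose $j$ close to $\varphi_0$ in $L^1(0,c+1)$.

For $\theta\in[0,1]$, put

$$c_\theta=\frac{\theta b'(\sigma'+\sigma'')}{1-\theta\sigma'},\qquad a_\theta=\frac{\theta\sigma'c_\theta+\hat j(c_\theta)}{1-\theta\sigma'}.$$

Then $a_0=0$, while $a_1$ can be made arbitrarily close to $\Phi(a)>a$. Hence $a_\theta=a$ for some $\theta\in(0,1)$. Replacing $h$ by $\theta h$, and rescaling $\sigma',\sigma''$ accordingly, we may assume $a_1=a$.

Choose $\varepsilon>0$ so small that $[-\varepsilon,\varepsilon]$ misses the supports of $h,j,k$, and that $|h|+\varepsilon|h'|\le\varphi_0$ and $|k|+\varepsilon|k'|\le\varphi_0$ on $(0,\infty)$. Let $\gamma$ be smooth and supported in $[-\varepsilon,\varepsilon]$, with $\gamma(0)=0$, $\gamma'(0)=1$ and $|\gamma'|\le1$. In particular, $|\gamma|\le\varepsilon$. Define $F(u)=u+E(u)$ by

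$$E(u)=\sum_{i=1}^2\Big\{\big[\hat h(\lambda_i)-h(\lambda_i)\gamma(\zeta_i)+\hat j(\zeta_i)\big]\mathbf g_i+\big[\hat k(-\zeta_i)-k(-\zeta_i)\gamma(\lambda_{i+1})\big]\mathbf e_{i+1}\Big\}.$$

Then $E'(u)\mathbf f_i=0$, and

$$\begin{aligned}E'(u)\mathbf e_i&=\big[h(\lambda_i)-h'(\lambda_i)\gamma(\zeta_i)\big]\mathbf g_i-k(-\zeta_{i-1})\gamma'(\lambda_i)\mathbf e_i,\\ E'(u)\mathbf g_i&=j(\zeta_i)\mathbf g_i-h(\lambda_i)\gamma'(\zeta_i)\mathbf g_i-\big[k(-\zeta_i)-k'(-\zeta_i)\gamma(\lambda_{i+1})\big]\mathbf e_{i+1}.\end{aligned}$$

By the support conditions on $\lambda_i$ and $\zeta_i$, at most one of the two terms in the first line is nonzero, and at most one of the three in the second. Each has norm at most $\varphi_0(\|u\|)$. Thus (h₂) holds.

Starting from $x=-a\mathbf g_{i-1}$, we obtain $y=b'\mathbf e_i$ and $w=d\mathbf e_i$. For $A=[w,y;F]$,

$$A\mathbf g_i=(1-\sigma')\mathbf g_i,\qquad Ay-F(y)=b'(\sigma'+\sigma'')\mathbf g_i.$$

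Hence $z=c_1\mathbf g_i$ and $F(z)=(c_1+\hat j(c_1))\mathbf g_i$. It follows that $x^+=-a_1\mathbf g_i=-a\mathbf g_i$. □

Theorem 2 allows any auxiliary point satisfying (h₄). We now show that the special choice (4) is itself extremal in the Lipschitz case. For $\varphi_0(t)=\varphi(t)=Lt$, formulas (7), (15) and (16) read

$$\begin{aligned}b&=\frac{Lt^2}{2(1-Lt)},&d&=\kappa b+\frac{mLb^2}2+q\Big(b+\frac{Lb^2}2\Big)^2,\\ c&=\frac{Lbd}{2-L(b+d)},&\Phi(t)&=\frac{Lc(b+d+c)}{2-L(b+d)}.\end{aligned}\tag{19}$$

**Theorem 3.** *Fix $L>0$ and $\kappa,m,q\ge0$ with $|1-m|\le\kappa\le1+m$. Fix real $\alpha,\beta$ such that $\alpha\ne0$ exactly when $m>0$, and $\beta\ne0$ exactly when $q>0$. Consider method (2)–(4) for the operators satisfying (13) and (h₁)–(h₃) with $\varphi_0(t)=\varphi(t)=Lt$. Its optimal radius is the unique positive admissible solution $\rho$ of $\Phi(t)=t$, with $\Phi$ given by (19). Moreover:*

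*(a) There are one operator and one bilinear product on $X$ such that, for every $a\in(0,\rho]$, the starting point $x_0=-a\mathbf g_2$ gives $\|x_n\|=\Phi^{\circ n}(a)$ for all $n$. For $a=\rho$, the sequence has period two.*

*(b) The radius remains optimal when only coordinatewise squares on $\mathbb R^6$, with arbitrary norms, are allowed.*

**Proof.** Convergence on $S(\xi,\rho)$ follows from Theorem 1 and Remark 1(a). Since $\kappa+m\ge1$, we are in case (ii).

(a) Define $M\mathbf f_i=-m\mathbf f_i$, $M\mathbf g_i=-m\mathbf g_i$, and

$$M\mathbf e_i=\begin{cases}(\kappa-1)\mathbf e_i,&\kappa\ne1,\\ -\frac m2(\mathbf e_i+\mathbf f_i),&\kappa=1.\end{cases}$$

The restrictions on $\kappa,m$ give $\|M\|\le m$ and $\|I+M\|\le\kappa$. The vectors $(I+M)\mathbf e_i$ and $M\mathbf f_i$ lie in $\mathcal C_i$ and have norms $\kappa$ and $m$, respectively.

If $m>0$, then $M$ is invertible, and we set $J=M/\alpha$. If $m=0$, then $\kappa=1$ and $M=0$, and we set $J=I$. Let $F=JF_0$, where $F_0$ is the operator of Lemma 2 for $\varphi_0(t)=\varphi(t)=Lt$. Multiplication by $J$ changes neither (h₁)–(h₃) nor, for a given $w$, the three substeps.

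Choose the product so that

$$Q(u)=q\sum_{i=1}^2(\lambda_i+\eta_i)^2\mathbf e_i.$$

Then (13) holds. At $y=b\mathbf e_i$, we have $\Gamma F(y)=b\mathbf e_i+\frac12Lb^2\mathbf f_i$. All three terms of (14) therefore lie in $\mathcal C_i$, on which the norm is additive. Thus $\|w\|$ equals the number $d$ in (19). By Lemma 2, one iteration sends $-a\mathbf g_{i-1}$ to $-\Phi(a)\mathbf g_i$. This proves (a).

(b) Only $q>0$ needs attention. Let $(v_j)$ be a basis with dual basis $(\chi_j)$, and let $s_j\ne0$. The coordinatewise square with respect to the basis $(v_j/s_j)$ is
$$u\mapsto\sum_js_j\chi_j(u)^2v_j.$$

Regard $\lambda_i,\eta_i,\zeta_i$ as linear functionals, and put $\ell_i=(\lambda_i+\eta_i)\circ J^{-1}$. The formulas for $J$ show that $\ell_i(\mathbf e_i)\ne0$. Let $\mathbf v_i$ be the vector in $\operatorname{span}\{\mathbf e_i,\mathbf f_i\}\cap\ker\ell_i$ with $\eta_i(\mathbf v_i)=-1$. The basis formed by the vectors $\mathbf e_i,\mathbf v_i,\mathbf g_i$ has dual basis $\ell_i/\ell_i(\mathbf e_i)$, $-\eta_i$, $\zeta_i$.

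For small $\varepsilon>0$, a suitable scaling of this basis therefore gives a coordinatewise square for which

$$Q(u)=(q-C\varepsilon)\sum_i(\lambda_i(u)+\eta_i(u))^2\mathbf e_i+\varepsilon\sum_i\big[\eta_i(Ju)^2\mathbf v_i+\zeta_i(Ju)^2\mathbf g_i\big].$$

Here $C$ bounds the norm of the last sum on the unit ball, so (13) still holds.

Fix admissible numbers $0<a'<\rho<a''$. For $a\in[a',a'']$ and $x=-a\mathbf g_{i-1}$, we now have $w=d_1\mathbf e_i-d_2\mathbf f_i$ with $d_2\ge0$. The coefficients do not depend on $i$ and are continuous in $a$. As $\varepsilon\to0$, they converge uniformly to those in (a), where $d_1>0$.

For small $\varepsilon$, Lemma 2 thus gives $x^+=-\Phi_\varepsilon(a)\mathbf g_i$, with $\Phi_\varepsilon$ continuous and $\Phi_\varepsilon\to\Phi$ uniformly on $[a',a'']$. Since $\Phi(a')<a'$ and $\Phi(a'')>a''$, the function $\Phi_\varepsilon$ has a fixed point in $(a',a'')$ for small $\varepsilon$. This gives an orbit of period two. As $a''$ may be arbitrarily close to $\rho$, (b) follows. □

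**Corollary 2.** *In the setting of Theorem 3, $\rho>2/(3L)$ if and only if*

$$\delta:=2\kappa+\frac{2m}3+\frac{64q}{27L}<\frac{7-\sqrt{17}}2.\tag{20}$$

**Proof.** At $t=2/(3L)$, we have $Lb=2/3$ and $Ld=\delta/3$. This $t$ is admissible exactly when $\delta<4$, and then

$$g(t)=\frac{\delta(8+4\delta-\delta^2)}{(4-\delta)^3}.$$

The inequality $g(t)<1$ reduces to $\delta^2-7\delta+8>0$. For $\delta<4$, this is (20). □

**Remark 3.** (a) If $\beta=0$ and $\|I+\alpha F'(\xi)\|\le0.289$, then (20) holds with $\kappa=0.289$ and $m=1.289$. The guaranteed ball of (2) is then larger than Newton's, although the first substep is a Newton step. The later substeps compensate for a possible increase of the error in the first.

(b) Evaluation of (19) gives the following optimal radii for $q=0$.

| Situation | $(\kappa,m)$ | $L\rho$ lies in |
|---|---|---|
| $\alpha F'(\xi)=-I$ | $(0,1)$ | $(0.704,\,0.705)$ |
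| $\alpha=0$ | $(1,0)$ | $(0.639,\,0.640)$ |
| $\Vert\alpha F'(\xi)\Vert\le1$ | $(2,1)$ | $(0.561,\,0.562)$ |

The first row is the maximum over all $\kappa,m,q$, because $\kappa+m\ge1$ and $Lb<2$ imply $d\ge Lb^2/2$.

(c) As $t\to0$, (19) gives $\Phi(t)\sim\kappa(1+\kappa)L^5t^6/32$ if $\kappa>0$, and $\Phi(t)\sim(L+2q)L^6t^8/128$ if $\kappa=0$. By Theorem 3(a), these orders and constants are attained.

(d) The examples of [1] use (3) and express the remaining majorants through $\varphi_0,\varphi,\varphi_5$ and a bound on $\Gamma F'$. In cases (i)–(iii), no argument based on $\varphi_0,\varphi,\varphi_5$ alone can improve on (8). If additional information makes the radius of [1] larger for a particular operator, the asymptotic estimates of Corollary 1 apply on that ball too, under the assumptions of the corollary.

## 4. Numerical Examples

The first two examples are Examples 1 and 3 of [1], with the same constants $L_0,L$. We use (3), (4) and $\alpha=\beta=1/10$. In both, $\xi=0$ and $F'(0)=I$, so $\kappa=1.1$ and $m=q=0.1$. We evaluate (7) by means of (15) and (16). Since $g$ is nondecreasing, one admissible $t$ with $\Phi(t)<t$ shows that $\rho>t$.

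**Example 1.** On $C[0,1]$ with the pointwise product, let

$$F(u)(s)=u(s)-5\int_0^1s\tau\,u(\tau)^3\,d\tau,\qquad R=1,\quad L_0=7.5,\quad L=15.$$

At $L_0t=0.516$, we find

$$L_0(b,d,c,\Phi)\approx(0.4584,\ 0.5190,\ 0.3813,\ 0.5066).$$

Hence $\rho>0.0688$. The radius reported in [1] is $0.000510334$.

**Example 2.** On $\mathbb R^3$ with the maximum norm, let

$$F(x)=\Big(e^{x_1}-1,\ \tfrac{e-1}2x_2^2+x_2,\ x_3\Big)^T,\qquad R=\frac1{e-1},\quad L_0=e-1,\quad L=e^{1/(e-1)}.$$

At $L_0t=0.61$, we find

$$L_0(b,d,c,\Phi)\approx(0.4964,\ 0.5808,\ 0.3251,\ 0.4940).$$

Hence $\rho>0.355$. The radius reported in [1] is $0.154419$.

**Example 3.** Let $F(x)=x+x^3\sin(1/x)$ on $(-1,1)$, with $F(0)=0$. Then $|F'(x)-1|\le4|x|$, but $F'$ is not Lipschitz in any neighborhood of $0$. Corollary 1, with $\varphi\equiv+\infty$, gives order at least six for all $\alpha,\beta$.

## 5. Conclusions

Method (2) admits a convergence ball and high-order error bounds under conditions on the first derivative alone. For the integral divided difference, the radius is optimal over Banach spaces in cases (i)–(iii). In the Lipschitz case it is also optimal for the family (4), for all parameter values.

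We have not proved optimality for other divided differences, for a nonlinear $\varphi_0$ combined with a finite $\varphi$, or for the special choice (4) outside the case $\varphi_0(t)=\varphi(t)=Lt$. The optimal radius may also be larger in Hilbert spaces or on the real line, since the extremal examples use an $\ell_1$ norm.
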